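\documentclass[12pt]{article}
\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\defn}{\triangleq}
\newcommand{\Rh}{R_{\mathrm h}}
\newcommand{\PP}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Normal}{\mathcal N}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bS}{\mathbf S}
\newcommand{\bG}{\mathbf G}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bN}{\mathbf N}
\newcommand{\br}{\mathbf r}

\begin{document}

\title{Message-Cognizant Assistance for the\\ Gaussian Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
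\maketitle

\begin{abstract}
The capacity region is determined for the Gaussian multiple-access channel with any number of users and a rate-limited helper that knows all the messages, observes the noise noncausally, and sends one description to all the encoders and the decoder. It is achieved by time-sharing among schemes that split the help among the users and align each codeword with the sum of the noise and the codewords decoded after it. The converse rests on a sharp entropy inequality for partial sums of dependent random vectors. For two users, the capacity region is also found when the output is fed back noiselessly to both encoders. In contrast to the single-user case, feedback strictly increases the sum capacity. This larger region is achievable even with a helper that knows neither message.
\end{abstract}

\section{Introduction}\label{sec:intro}

Lapidoth, Wang, and Yan \cite{lwy} showed that a rate-limited helper on the Gaussian channel is more useful when it knows the message than when it does not \cite{blm,lm}, because it can then select a codeword that points along the noise. Other single-user results on such helpers appear in \cite{km,lwy2}. We ask what the helper should align with what when it serves several transmitters. It can align each codeword with the noise. It can also align the codewords with one another, as a cooperation facilitator does \cite{nel,nel2}, or pass message bits between the encoders so that they can send a common signal. All of these draw on the same help bits. In the related Gaussian diamond channel, the bounds of \cite{klc,sk} on the value of correlated codewords meet only for some parameters. For the present problem we obtain the entire capacity region, for all powers and help rates and any number of users.

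The time-$i$ output of the $K$-user Gaussian multiple-access channel is
\begin{equation}
 Y_i=x_{1,i}+\dots+x_{K,i}+Z_i ,
\end{equation}
where $\{Z_i\}$ are IID $\Normal(0,\sigma^2)$ and $\sigma>0$. Logarithms are to base two. We write $A_j^k$ for $(A_j,\dots,A_k)$ and omit $j$ when it is $1$.

In a blocklength-$n$ scheme, the messages $M_1,\dots,M_K$ are independent, and $M_k$ is uniform over a set $\mathcal M_k$ of size $\lceil 2^{nR_k}\rceil$. The help $T$ is a function of $(Z^n,M^K)$ that takes at most $2^{n\Rh}$ values, where $\Rh>0$. All the encoders and the decoder learn it before transmission begins. Encoder~$k$ sends an $n$-tuple $\bX_k$ that is a function of $(M_k,T)$ and satisfies
\begin{equation}\label{eq:power}
 \E\|\bX_k\|^2\le n\PP_k ,
\end{equation}
where $\PP_k>0$ and the expectation is over the messages and the noise. (Our schemes satisfy $\|\bX_k\|^2\le n\PP_k$ with probability one, so the results also hold under that constraint.) The decoder guesses $M^K$ from $(Y^n,T)$. The capacity region is the closure of the set of rate tuples for which the average probability of error can be driven to zero.

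With feedback, the time-$i$ symbol of Encoder~$k$ is a function of $(M_k,T,Y^{i-1})$. A helper is message oblivious if $T$ is a function of $Z^n$ alone.

To state the results, let $\rho(r)\defn\sqrt{1-2^{-2r}}$ and $\PP_0\defn\sigma^2$. For $\br=(r_1,\dots,r_K)\in[0,\infty)^K$, define $s_k=s_k(\br)$ by
\begin{equation}\label{eq:rec}
 s_0=\PP_0,\qquad s_k=s_{k-1}+\PP_k+2\rho(r_k)\sqrt{\PP_k\,s_{k-1}} .
\end{equation}

\begin{theorem}[Capacity Region]\label{thm:region}
Without feedback, the capacity region with a message-cognizant helper is the convex hull of the nonnegative rate tuples that, for some numbering of the users and some $\br\in[0,\infty)^K$ with $r_1+\dots+r_K=\Rh$, satisfy
\begin{equation}\label{eq:rates}
 R_k\le\frac12\log\frac{s_k}{s_{k-1}}+r_k,\qquad k=1,\dots,K .
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:ach} for the direct part and Section~\ref{sec:conv} for the converse.
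\end{proof}

The right-hand side of \eqref{eq:rates} is the single-user capacity of \cite[Theorem~1]{lwy} for power $\PP_k$, noise variance $s_{k-1}$, and help rate $r_k$. The optimal split of the help for the sum rate can be found explicitly.

\begin{corollary}[Sum Capacity]\label{cor:sum}
For $\theta>0$, define $y_0,\dots,y_K>0$ by $y_k(1+y_k)=\theta\PP_k$, and let $y=y_0+\dots+y_K$. The sum capacity without feedback is
\begin{equation}\label{eq:sum}
 C_{\mathrm{sum}}=\frac12\log\frac{y(1+y)}{\theta\sigma^2}+\Rh ,
\end{equation}
where $\theta$ is the unique solution of
\begin{equation}\label{eq:theta}
 \frac{1}{1+y}\prod_{k=0}^K(1+y_k)=2^{2\Rh}.
\end{equation}
If all users have power $\PP$, and $K\to\infty$ with $\PP,\sigma,\Rh$ fixed, then
\begin{equation}\label{eq:many}
 C_{\mathrm{sum}}=\frac12\log\Big(1+\frac{K\PP}{\sigma^2}\Big)+\Rh+\frac12\log(1+x)+o(1),
\end{equation}
where $x>0$ solves $e^x=2^{2\Rh}(1+x)$.
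\end{corollary}
\begin{proof}
See Section~\ref{sec:finish}.
\end{proof}

The received power $y(1+y)/\theta$ is symmetric in $\PP_0,\dots,\PP_K$, so the noise enters it as one more user. With a message-oblivious helper and no feedback, the sum capacity consists of only the first two terms of \eqref{eq:many}; see \cite{blm,lm} and the remark after \eqref{eq:budget}. Knowing the messages thus multiplies the received power by $1+x$ in the limit. This factor is about $3.69$ for one bit of help and is unbounded in $\Rh$, whereas for one user the corresponding factor is always below~$2$.

For one user, feedback does not increase the capacity with a message-cognizant helper \cite{lwy}. For two users it does.

\begin{theorem}[Two Users with Feedback]\label{thm:fb}
Let $K=2$, with feedback to both encoders. Whether the helper is message cognizant or message oblivious, the capacity region comprises the nonnegative pairs that satisfy
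\begin{align}
 R_1&\le\frac12\log\frac{\Var(Y|X_2)}{\sigma^2}+\Rh,\label{eq:fb1}\\
 R_2&\le\frac12\log\frac{\Var(Y|X_1)}{\sigma^2}+\Rh,\label{eq:fb2}\\
 R_1+R_2&\le\frac12\log\frac{\Var(Y)}{\sigma^2}+\Rh,\label{eq:fb3}
\end{align}
where $Y=X_1+X_2+Z$, for some centered Gaussian vector $(X_1,X_2,Z)$ with $\Var(X_k)\le\PP_k$, $\Var(Z)=\sigma^2$, and $I(X_1,X_2;Z)\le\Rh$. Its largest sum rate strictly exceeds $C_{\mathrm{sum}}$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:fb}.
\end{proof}

Setting $\Rh=0$ in these expressions gives Ozarow's region \cite{oz84}. We do not treat feedback with more than two users.

\section{Achievability}\label{sec:ach}

\subsection{The Scheme in Outline}

By \cite{lwy}, help of rate $r_1$ lets User~1 send a codeword whose correlation with the noise is $\rho(r_1)$. The sum of the two has power $s_1$. To User~2 this sum is noise, and the helper knows it because it knows $M_1$. Help of rate $r_2$ therefore aligns the second codeword with it, and so on. The decoder removes the codewords in the reverse order.

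To describe this by a distribution, let $S_0=Z\sim\Normal(0,\sigma^2)$ and
\begin{equation}\label{eq:chain}
 X_k=\rho(r_k)\sqrt{\PP_k/s_{k-1}}\;S_{k-1}+2^{-r_k}\sqrt{\PP_k}\,N_k,\qquad S_k=S_{k-1}+X_k ,
\end{equation}
where $N_1,\dots,N_K$ are IID standard Gaussians independent of $Z$. Then $\Var(X_k)=\PP_k$, $\Var(S_k)=s_k$, the sequence $S_0,\dots,S_K$ is Markov, and
\begin{equation}\label{eq:chaininfo}
 I(X_k;Z,X^{k-1})=I(X_k;S_{k-1})=r_k .
\end{equation}

\subsection{A Coding Lemma}

The next lemma serves both theorems. As in \cite{lwy,nel}, the helper searches among independent draws for one that looks dependent. Let $\bar h(W)$ denote the sum of the differential entropies of the scalar components of $W$.

\begin{lemma}\label{lem:code}
Let the vectors $W_1,\dots,W_K$ and the scalars $Z_1,\dots,Z_B$ be centered and jointly Gaussian, with a nonsingular joint covariance matrix and $\Var(Z_b)=\sigma^2$. For $b=1,\dots,B$, let $X_{k,b}$ be a linear function of $(W_k,Y^{b-1})$, and let $Y_b=Z_b+\sum_kX_{k,b}$. Suppose that $\sum_b\E X_{k,b}^2<B\PP_k$ for each $k$, and that
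\begin{equation}
 D\defn\bar h(W^K,Z^B)-h(W^K,Z^B)<B\Rh .
\end{equation}
Then the tuple
\begin{equation}\label{eq:lemrates}
 R_k=\frac1B\Big(\bar h(W_k)-h(W_k|Y^B,W_{k+1}^K)\Big),\qquad k=1,\dots,K,
\end{equation}
is in the feedback capacity region with a message-cognizant helper. If $B=1$, no feedback is needed.
\end{lemma}

\begin{proof}
We use $B$ blocks of $n$ symbols, with noise vectors $\bZ_b$ and outputs $\bY_b$. Call $n$ samples of a Gaussian vector $\epsilon$-typical if their empirical second-moment matrix is entrywise within $\epsilon$ of its covariance matrix. The logarithm of a centered Gaussian product density is affine in that matrix. This gives the density bounds below, in which $\delta\to0$ as $\epsilon\to0$.

\emph{Code.} For each of the $\lfloor2^{nB\Rh}\rfloor$ help values $t$, draw $n\times n$ Haar orthogonal matrices $O_1(t),\dots,O_B(t)$. For each $(k,m_k,t)$, draw a codeword $\bW_k(m_k,t)$ of $n$ IID samples from the product of the scalar marginals of $W_k$. All draws are independent. Given the help $t$, put $\tilde\bY_b=O_b(t)^{-1}\bY_b$. In Block~$b$, Encoder~$k$ forms $\bX_{k,b}$ by applying its linear function samplewise to $(\bW_k(M_k,t),\tilde\bY^{b-1})$, and it sends $O_b(t)\bX_{k,b}$. Thus
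\[
 \tilde\bY_b=\tilde\bZ_b(t)+\sum_k\bX_{k,b},\qquad \tilde\bZ_b(t)\defn O_b(t)^{-1}\bZ_b .
\]
An encoder that is about to exceed the energy $nB\PP_k$ sends only zeros from then on.

\emph{Help.} The helper picks the first $t$ for which the candidate
\[
 \big(\bW_1(M_1,t),\dots,\bW_K(M_K,t),\tilde\bZ_1(t),\dots,\tilde\bZ_B(t)\big)
\]
lies in the $\epsilon$-typical set $\mathcal A$ of $(W^K,Z^B)$. If there is none, it picks $t=1$.

Let $\mu$ be the law of $n$ IID samples of $(W^K,Z^B)$, and let $\bar\mu$ be the product of its scalar marginals. The vector $L$ of the norms of the $B$ noise blocks has the same law under $\mu$, under $\bar\mu$, and on the channel. Given the messages and the noise, the candidates are IID with law $\bar\mu(\cdot|L)$. On $\mathcal A$ we have $d\mu/d\bar\mu\le2^{n(D+\delta)}$, so almost surely
\[
 \bar\mu(\mathcal A|L)\ge2^{-n(D+\delta)}\mu(\mathcal A|L).
\]
Since $\mu(\mathcal A)\to1$, we have $\mu(\mathcal A|L)\ge1/2$ with probability tending to one. The search therefore fails with probability at most
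\[
 o(1)+\exp\big(-\tfrac12\lfloor2^{nB\Rh}\rfloor2^{-n(D+\delta)}\big),
\]
which tends to zero if $\epsilon$ is small.

\emph{Decoding.} The variables $X_{k,b}$ and $Y_b$ are linear in $(W^K,Z^B)$. If the search succeeds, the transmitted codewords, the $\bX_{k,b}$, and the $\tilde\bY_b$ are thus jointly $c\epsilon$-typical for some constant $c$. For small $\epsilon$, no encoder then runs out of energy.

For $k=K,\dots,1$, the decoder looks for the unique $m_k$ for which $\bW_k(m_k,T)$ is $c\epsilon$-typical jointly with $\tilde\bY^B$ and the codewords already decoded. If $m_k\ne M_k$, then $\bW_k(m_k,T)$ has the codebook law and is independent of $T$, $\tilde\bY^B$, and the transmitted codewords. Wherever the test is passed, the codebook density is at most $2^{-n(BR_k-\delta)}$ times the $n$-fold conditional density of $W_k$ given $(Y^B,W_{k+1}^K)$. A wrong codeword, tested together with the correct earlier ones, hence passes with probability at most $2^{-n(BR_k-\delta)}$. By the union bound, rates arbitrarily close to \eqref{eq:lemrates} give a vanishing error probability on average over the code, and so for some deterministic code.
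\end{proof}

For Theorem~\ref{thm:region}, take $B=1$ and $W_k=X_k$ from \eqref{eq:chain}. Then $D=\sum_kr_k$ by \eqref{eq:chaininfo}, and \eqref{eq:lemrates} equals
\[
 I(X_k;S_k^K)=I(X_k;S_k)=h(S_k)-h(S_{k-1}|X_k)=\frac12\log\frac{s_k}{s_{k-1}}+r_k .
\]
To meet the strict inequalities in the lemma, scale $\PP_1,\dots,\PP_K$ and $\br$ by a factor below one, and let that factor tend to one. Time-sharing completes the direct part.

\section{Converse}\label{sec:conv}

\subsection{From Rates to Partial Sums}

Consider a sequence of schemes without feedback whose error probability vanishes, and number the users in any way. Let
\[
 \bX_0=Z^n,\qquad\bS_k=\bX_0+\dots+\bX_k,\qquad J_k=I(\bX_k;\bS_{k-1}|T).
\]
Because $T$ is a function of $(Z^n,M^K)$, and $Z^n$ is independent of $M^K$,
\begin{equation}\label{eq:hz}
 h(Z^n|T,M^K)=h(Z^n)-H(T|M^K).
\end{equation}
In particular, each $h(\bS_k|T)$ is finite. For $k=0,\dots,K$,
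\begin{align}
 I(M^k;Y^n,T|M_{k+1}^K)
 &=I(M^k;T|M_{k+1}^K)+h(\bS_k|T,M_{k+1}^K)-h(Z^n|T,M^K)\\
 &=H(T|M_{k+1}^K)+h(\bS_k|T,M_{k+1}^K)-h(Z^n)\label{eq:f2}\\
 &=H(T)+h(\bS_k|T)-h(Z^n)-I(M_{k+1}^K;\bS_k,T)\\
 &\le n\Rh+h(\bS_k|T)-h(Z^n)-\sum_{j>k}J_j .\label{eq:fano}
\end{align}
Here \eqref{eq:f2} follows from \eqref{eq:hz}. For \eqref{eq:fano}, the independence of the messages gives
\[
 I(M_{k+1}^K;\bS_k,T)=\sum_{j>k}I(M_j;\bS_k,T,M_{k+1}^{j-1})\ge\sum_{j>k}I(M_j;\bS_{j-1},T)\ge\sum_{j>k}J_j .
\]
By Fano's inequality, \eqref{eq:fano} bounds $n(R_1+\dots+R_k)-o(n)$. For $k=0$ its left-hand side is zero and $h(\bS_0|T)\le h(Z^n)$, so
\begin{equation}\label{eq:budget}
 J_1+\dots+J_K\le n\Rh .
\end{equation}
(If the helper is message oblivious, then $\bX_0,\dots,\bX_K$ are independent given $T$. In that case \eqref{eq:fano} with $k=K$ bounds the sum rate by $\frac12\log(1+\sum_{k\ge1}\PP_k/\sigma^2)+\Rh$.)

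The single-user converse of \cite{lwy} now bounds the correlation between input and noise by their mutual information, using that the noise is Gaussian. No such bound holds between codewords: one shared sign makes two vectors fully correlated. We therefore bound the entropies of the sums directly.

\subsection{An Inequality for Sums of Dependent Vectors}

Fix $\lambda_1,\dots,\lambda_{K-1}\ge0$ and $\lambda_K>0$, and put $\lambda_0=0$. For $\omega>0$ let
\begin{equation}
 \omega_k\defn\omega+\sum_{j<k}\lambda_j,\qquad k=0,\dots,K+1 .
\end{equation}

\begin{proposition}\label{prop}
There is a vector $\br^*(\omega)\in(0,\infty)^K$, determined by the weights and the powers and continuous in $\omega$, with the following property. Let $T$ take finitely many values, and let $\bX_0,\dots,\bX_K$ be any random $n$-vectors with $\E\|\bX_k\|^2\le n\PP_k$ whose partial sums $\bS_k$ have finite $h(\bS_k|T)$. Then
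\begin{equation}\label{eq:prop}
 \frac1n\sum_{k=1}^K\Big(\lambda_kh(\bS_k|T)-\omega_kI(\bX_k;\bS_{k-1}|T)\Big)
 \le\sum_{k=1}^K\Big(\frac{\lambda_k}{2}\log\big(2\pi e\,s_k(\br^*)\big)-\omega_kr_k^*\Big).
\end{equation}
\end{proposition}

Equality holds for \eqref{eq:chain} with $\br=\br^*$. The two-summand expression in \eqref{eq:rec} also occurs in an inequality of Aras and Courtade \cite[Corollary~3]{ac}. Theirs runs in the other direction: it bounds from below the entropy of a sum under the best information-constrained coupling of given marginals.

We shall bound each mutual information from below by means of an auxiliary noisy observation. This device is due to Ozarow \cite{oz80}. It was extended to many descriptions in \cite{wv,chen} and applied to two correlated codewords in \cite{klc,sk}. Here each partial sum is first mapped to a Gaussian vector, conditionally on the earlier observations, and the noise is added afterwards. This makes the observations independent standard Gaussians, whatever the code. The mapping is the Knothe--Rosenblatt transform, and the following estimate is essentially Talagrand's \cite{tal}; see also \cite{rioul}.

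\begin{lemma}\label{lem:gauss}
Let $\bS$ be a random $n$-vector with $\E\|\bS\|^2$ and $h(\bS|U)$ finite. There is a standard Gaussian vector $\bG$ that is a function of $(\bS,U)$, is independent of $U$, and satisfies $\E\langle\bS,\bG\rangle>0$ and
\begin{equation}
 h(\bS|U)\le\frac n2\log(2\pi e)+n\log\frac{\E\langle\bS,\bG\rangle}{n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ and $f$ be the conditional distribution function and density of the component $S_i$ given $(S^{i-1},U)$, and let $\Phi$ and $\varphi$ be those of a standard Gaussian. Then $G_i=\Phi^{-1}(F(S_i))$ is standard Gaussian and independent of $(S^{i-1},U)$. Hence $\bG$ is standard Gaussian and independent of $U$.

Condition on $(S^{i-1},U)$. Almost surely $S_i=\psi(G_i)$, where $\psi=F^{-1}\circ\Phi$ is nondecreasing and $F^{-1}$ is the quantile function. Since $\psi(G_i)$ has a density, $F'(\psi(g))=f(\psi(g))$ for almost every $g$. Differentiating $F\circ\psi=\Phi$ then gives $f(\psi(g))\psi'(g)=\varphi(g)$ almost everywhere. The entropy of $f$ is thus $\frac12\log(2\pi e)+\E\log\psi'(G_i)$. Moreover,
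\[
 0<\E\,\psi'(G_i)\le\int\varphi\,d\psi=\E[G_i\psi(G_i)],
\]
by monotonicity and integration by parts. Now sum the entropies over $i$ and apply Jensen's inequality to the averages over $G_i$, over $(S^{i-1},U)$, and over $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Write $J_k=I(\bX_k;\bS_{k-1}|T)$; we may assume these are finite. The hypotheses and the left-hand side of \eqref{eq:prop} involve only the laws of the triples $(T,\bS_{k-1},\bS_k)$. We may therefore also assume that $\bS_0,\dots,\bS_K$ is a Markov chain given $T$.

\emph{Step 1: Auxiliary observations.} Let $\kappa_k=\lambda_k/\omega_{k+1}$, so that $1-\kappa_k=\omega_k/\omega_{k+1}$. Put $U_{K+1}=T$. For $k=K,\dots,1$, let $\bG_k$ be the vector that Lemma~\ref{lem:gauss} assigns to $(\bS_k,U_{k+1})$, and set
\[
 \bV_k=\sqrt{\kappa_k}\,\bG_k+\sqrt{1-\kappa_k}\,\bN_k,\qquad U_k=(U_{k+1},\bV_k),
\]
where $\bN_k$ is a fresh, independent, standard Gaussian vector. Finally put $U_0=U_1$. The vectors $\bV_1,\dots,\bV_K$ are standard Gaussian and independent of one another and of $T$. Also,
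\begin{equation}\label{eq:obs}
 I(\bS_0^K;\bV_k|U_{k+1})=I(\bS_k;\bV_k|U_{k+1})=\frac n2\log\frac{\omega_{k+1}}{\omega_k}.
\end{equation}
Consequently $a_k\defn I(\bS_k;U_{k+1}|T)$ is finite. So is $h(\bS_k|U_{k+1})=h(\bS_k|T)-a_k$, which justifies each use of the lemma in turn.

For any $A,A',U$ we have $I(A;U)\le I(A;A')+I(A;U|A')$. Hence
\begin{align}
 J_k&\ge I(\bX_k;U_k|T)+I(\bS_{k-1};U_k|T)-I(\bX_k,\bS_{k-1};U_k|T)\\
 &=I(\bX_k;U_k|T)+a_{k-1}-I(\bS_k;U_k|T)\label{eq:markov}\\
 &=I(\bX_k;U_k|T)+a_{k-1}-a_k-\frac n2\log\frac{\omega_{k+1}}{\omega_k}.\label{eq:Jk}
\end{align}
Here \eqref{eq:markov} uses the Markov property and the fact that $U_k$ is a function of $(T,\bS_k^K,\bN_k^K)$, and \eqref{eq:Jk} uses \eqref{eq:obs}. Since $a_K=0$ and $a_0=I(\bX_0;U_0|T)$,
\[
 \sum_{k=1}^K\omega_k(a_{k-1}-a_k)=\omega_0I(\bX_0;U_0|T)+\sum_{k=1}^K\lambda_ka_k .
\]
The left-hand side of \eqref{eq:prop} is therefore at most
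\begin{equation}\label{eq:step1}
 \frac1n\sum_{k=1}^K\lambda_kh(\bS_k|U_{k+1})-\frac1n\sum_{k=0}^K\omega_kI(\bX_k;U_k|T)
 +\sum_{k=1}^K\frac{\omega_k}{2}\log\frac{\omega_{k+1}}{\omega_k}.
\end{equation}

\emph{Step 2: Reduction to correlations.} Let $\mathcal J=\{j:\lambda_j>0\}$. For $j\in\mathcal J$ and $0\le k\le j$, let $c_{kj}=\E\langle\bX_k,\bV_j\rangle/n$, and define
\[
 u_j=\sum_{k=0}^jc_{kj},\qquad\gamma_k=\sum_{j\in\mathcal J,\;j\ge k}c_{kj}^2 .
\]
As $\bN_j$ is independent of $\bS_j$, we have $nu_j=\sqrt{\kappa_j}\,\E\langle\bS_j,\bG_j\rangle$. By Lemma~\ref{lem:gauss}, $u_j>0$ and
\[
 h(\bS_j|U_{j+1})\le\frac n2\log\frac{2\pi e\,u_j^2}{\kappa_j}.
\]
If $\gamma_k>0$, then $\bV=\gamma_k^{-1/2}\sum_{j\in\mathcal J,\,j\ge k}c_{kj}\bV_j$ is standard Gaussian, independent of $T$, and a function of $U_k$. It satisfies
\[
 \E\big\|\bV-\sqrt{\gamma_k}\,\bX_k/\PP_k\big\|^2\le n(1-\gamma_k/\PP_k).
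\]
The Gaussian maximum-entropy bound then yields
\[
 I(\bX_k;U_k|T)\ge h(\bV)-h(\bV|\bX_k)\ge-\frac n2\log\Big(1-\frac{\gamma_k}{\PP_k}\Big).
\]
The resulting bound is trivially true if $\gamma_k=0$. Its left-hand side is finite by \eqref{eq:obs}, so $\gamma_k<\PP_k$. Thus \eqref{eq:step1} is at most $\Psi(c)$, where
\begin{equation}
 2\Psi(c)\defn\sum_{j\in\mathcal J}\lambda_j\log\frac{2\pi e\,u_j^2}{\kappa_j}
 +\sum_{k=0}^K\omega_k\log\Big(1-\frac{\gamma_k}{\PP_k}\Big)
 +\sum_{k=1}^K\omega_k\log\frac{\omega_{k+1}}{\omega_k}.
\end{equation}

\emph{Step 3: Maximization.} The arrays $c$ with all $u_j>0$ and all $\gamma_k<\PP_k$ form a nonempty, bounded, open, convex set. On it $\Psi$ has a negative definite Hessian, and $\Psi\to-\infty$ at the boundary. So $\Psi$ has a unique maximizer, which is continuous in $\omega$ by the implicit function theorem. At this maximizer define
\[
 q_k=\frac{\PP_k-\gamma_k}{\omega_k}>0,\qquad Q_k=q_0+\dots+q_k,\qquad\Theta_k=\sum_{j=k}^K\frac{\lambda_j}{Q_j},
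\]
with $\Theta_{K+1}=0$. Stationarity reads $c_{kj}=q_k\lambda_j/u_j$. Summing over $k\le j$ gives $u_j^2=\lambda_jQ_j$. Hence $\gamma_k=q_k^2\Theta_k$, that is,
\begin{equation}\label{eq:Pk}
 \PP_k=q_k(\omega_k+q_k\Theta_k),\qquad k=0,\dots,K .
\end{equation}
Put
\[
 g_k\defn\omega_k+Q_k\Theta_k=\omega_{k+1}+Q_k\Theta_{k+1},\qquad s_k^*\defn Q_kg_k ,
\]
so that $g_0=\PP_0/q_0$, $g_K=\omega_{K+1}$, and $s_0^*=\PP_0$. From \eqref{eq:Pk} and $s_{k-1}^*=Q_{k-1}(\omega_k+Q_{k-1}\Theta_k)$ we obtain
\begin{align}
 s_k^*&=s_{k-1}^*+\PP_k+2q_kQ_{k-1}\Theta_k,\label{eq:id1}\\
 \PP_ks_{k-1}^*-(q_kQ_{k-1}\Theta_k)^2&=q_kQ_{k-1}\omega_kg_k>0 .\label{eq:id2}
\end{align}
We may thus define $r_k^*\in(0,\infty)$ by
\[
 \rho(r_k^*)=\frac{q_kQ_{k-1}\Theta_k}{\sqrt{\PP_ks_{k-1}^*}} .
\]
Then \eqref{eq:id1} says that $s_k^*=s_k(\br^*)$, and \eqref{eq:id2} says that
\begin{equation}\label{eq:rstar}
 2^{-2r_k^*}=\frac{\omega_kq_k}{\PP_k}\cdot\frac{g_k}{g_{k-1}} .
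\end{equation}
Substitute $s_k(\br^*)=Q_kg_k$ and \eqref{eq:rstar} into twice the right-hand side of \eqref{eq:prop}. The terms containing the $g_k$ form the telescoping sum $\sum_k(\omega_{k+1}\log g_k-\omega_k\log g_{k-1})$, and the result is
\[
 \sum_{k=1}^K\lambda_k\log(2\pi e\,Q_k)+\sum_{k=0}^K\omega_k\log\frac{\omega_kq_k}{\PP_k}
 +\omega_{K+1}\log\omega_{K+1}-\omega\log\omega .
\]
Substituting $u_j^2/\kappa_j=Q_j\omega_{j+1}$ and $1-\gamma_k/\PP_k=\omega_kq_k/\PP_k$ into $2\Psi$ gives the same expression. So $\max\Psi$ equals the right-hand side of \eqref{eq:prop}.
\end{proof}

\subsection{Completing the Converse}\label{sec:finish}

The region in Theorem~\ref{thm:region} is compact, convex, and closed under lowering rates. It therefore suffices to show that, for any positive weights $\alpha_k$, no achievable tuple has a larger $\sum_k\alpha_kR_k$ than the best tuple in that region. Number the users so that $\alpha_1\ge\dots\ge\alpha_K$, and take $\lambda_k=\alpha_k-\alpha_{k+1}$ with $\alpha_{K+1}=0$. Then $\omega_k=\omega+\alpha_1-\alpha_k$ for $k\ge1$.

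We first choose $\omega$ so that $\sum_kr_k^*(\omega)=\Rh$. Applying Proposition~\ref{prop} to \eqref{eq:chain} shows that $\br^*(\omega)$ maximizes $\Gamma(\br)-\omega\sum_kr_k$ over $[0,\infty)^K$, where
\[
 \Gamma(\br)=\sum_{k=1}^K\Big(\frac{\lambda_k}{2}\log s_k(\br)-(\alpha_1-\alpha_k)r_k\Big).
\]
This function is continuous, bounded above, and strictly increasing in $r_1$. Comparison with $\br=\mathbf 0$ shows that $\sum_kr_k^*(\omega)\to0$ as $\omega\to\infty$. As $\omega\to0$ the sum tends to infinity, for otherwise a limit point of $\br^*(\omega)$ would maximize $\Gamma$, which has no maximizer. The required $\omega$ now exists by continuity.

Multiply \eqref{eq:fano} by $\lambda_k$, sum over $k\ge1$, and add $\omega(n\Rh-\sum_kJ_k)$, which is nonnegative by \eqref{eq:budget}. This gives
\begin{align}
 \sum_k\alpha_kR_k-o(1)
 &\le(\alpha_1+\omega)\Rh+\frac1n\sum_k\Big(\lambda_k\big(h(\bS_k|T)-h(Z^n)\big)-\omega_kJ_k\Big)\\
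 &\le(\alpha_1+\omega)\Rh+\sum_k\Big(\frac{\lambda_k}{2}\log\frac{s_k(\br^*)}{s_0}-\omega_kr_k^*\Big)\label{eq:useprop}\\
 &=\sum_k\alpha_k\Big(\frac12\log\frac{s_k(\br^*)}{s_{k-1}(\br^*)}+r_k^*\Big),
\end{align}
where \eqref{eq:useprop} is Proposition~\ref{prop}, and the last step uses $\sum_kr_k^*=\Rh$ and summation by parts. This proves Theorem~\ref{thm:region}.

For Corollary~\ref{cor:sum}, take all $\alpha_k=1$. Then $\omega_k=\omega$ and $\Theta_k=1/Q_K$ for $k\le K$. With $\theta=1/(\omega^2Q_K)$ and $y_k=q_k/(\omega Q_K)$, equation \eqref{eq:Pk} becomes $\theta\PP_k=y_k(1+y_k)$. Likewise
\[
 \theta s_K^*=y(1+y),\qquad\frac{\omega q_k}{\PP_k}=\frac1{1+y_k},\qquad\frac{g_K}{g_0}=\frac{1+y}{1+y_0}.
\]
The first identity gives \eqref{eq:sum}, and the product of \eqref{eq:rstar} over $k$ gives \eqref{eq:theta}. The solution of \eqref{eq:theta} is unique, because the natural logarithm of its left-hand side has the derivative
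\[
 \sum_{k=0}^K\frac{dy_k}{d\theta}\Big(\frac1{1+y_k}-\frac1{1+y}\Big)>0 .
\]
For equal powers and $\theta=x'/(K\PP)$ with $x'$ fixed, $y\to x'$ and the left-hand side of \eqref{eq:theta} tends to $e^{x'}/(1+x')$ as $K\to\infty$. By monotonicity, the solution satisfies $K\PP\theta\to x$ and $y\to x$, which gives \eqref{eq:many}.

\section{Two Users with Feedback}\label{sec:fb}

We now prove Theorem~\ref{thm:fb}. For a centered Gaussian vector $(X_1,X_2,Z)$ of covariance matrix $\Sigma$, write
\[
 v=\Var(Y),\quad v_1=\Var(Y|X_2),\quad v_2=\Var(Y|X_1),\quad\nu=\Var(Z|X_1,X_2).
\]
Each of these is an infimum of linear functions of $\Sigma$, and so is concave and upper semicontinuous in $\Sigma$. With $\nu_0\defn\sigma^22^{-2\Rh}$, the constraint $I(X_1,X_2;Z)\le\Rh$ reads $\nu\ge\nu_0$, and \eqref{eq:fb1}--\eqref{eq:fb3} read
\begin{equation}\label{eq:pent}
 R_1\le\frac12\log\frac{v_1}{\nu_0},\qquad R_2\le\frac12\log\frac{v_2}{\nu_0},\qquad R_1+R_2\le\frac12\log\frac{v}{\nu_0}.
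\end{equation}

\subsection{The Outer Bound}

This part follows the argument of \cite{lwy}. Given $(T,M_1,M_2)$, the sequences $Y^{i-1}$ and $Z^{i-1}$ determine each other and the time-$i$ inputs. Hence $h(Y^n|T,M_1,M_2)=h(Z^n|T,M_1,M_2)$, and by \eqref{eq:hz},
\begin{align*}
 I(M_1;Y^n,T|M_2)&=H(T|M_2)+h(Y^n|T,M_2)-h(Z^n)\\
 &\le n\Rh+\sum_ih(Y_i|X_{2,i})-h(Z^n).
\end{align*}
The same holds with the users exchanged, and for $I(M_1,M_2;Y^n,T)$ with $h(Y_i)$ in the sum. Also by \eqref{eq:hz},
\[
 h(Z^n)-n\Rh\le h(Z^n|T,M_1,M_2)\le\sum_ih(Z_i|X_{1,i},X_{2,i}).
\]
Let $\Sigma$ be the time average of the second-moment matrices of $(X_{1,i},X_{2,i},Z_i)$. Bound each conditional entropy by the entropy of the error of the linear estimator that is optimal for $\Sigma$. The Gaussian maximum-entropy bound and the inequalities of Jensen and Fano then give $\nu\ge\nu_0$, and \eqref{eq:pent} up to $o(1)$. Pass to a subsequence of blocklengths along which $\Sigma$ converges, and use upper semicontinuity. The same compactness argument shows that the stated region is closed.

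\subsection{A Scheme for a Message-Cognizant Helper}

It suffices to achieve \eqref{eq:pent} for nonsingular $\Sigma$ with $\nu\ge\nu_0$, allowing any help rate above $\Rh$ and any powers above $p_k\defn\Var(X_k)$. Indeed, replacing an admissible $\Sigma$ by $(1-\epsilon)\Sigma+\epsilon\operatorname{diag}(\PP_1/2,\PP_2/2,\sigma^2)$ makes it nonsingular and makes the constraints on $p_1$, $p_2$, and $\nu$ strict. By concavity, $v,v_1,v_2$ retain at least a fraction $1-\epsilon$ of their values. We can then work with a slightly smaller $\Rh$ and take limits.

\emph{Step 1: A reduction.} We claim that we may assume
\begin{equation}\label{eq:proper}
 v_1v_2\ge v\nu_0 .
\end{equation}
Suppose $\Sigma$ violates \eqref{eq:proper}. We shall find a nonsingular $\Sigma'$ that satisfies it, has the same diagonal and the same $\nu$, and has $v_1,v_2$ at least as large. Along the segment from $\Sigma$ to $\Sigma'$, concavity keeps $\nu,v_1,v_2$ at or above their initial values, and at some point \eqref{eq:proper} holds with equality. There the sum-rate bound in \eqref{eq:pent} is redundant, so the region of that point contains the region of $\Sigma$.

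To find $\Sigma'$, regard the random variables as vectors, with covariance as inner product. Let $\hat Z=\beta_1X_1+\beta_2X_2$ be the projection of $Z$ on the plane of $X_1,X_2$, and let $\hat Y=X_1+X_2+\hat Z$. If $\phi\in(0,\pi)$ is the angle between $X_1$ and $X_2$, then
\[
 v=\nu+\|\hat Y\|^2,\qquad v_k=\nu+d_k^2,\qquad d_k=|1+\beta_k|\sqrt{p_k}\sin\phi ,
\]
where $d_k$ is the distance of $\hat Y$ from the line of the other input. Since $\nu\ge\nu_0$, a sufficient condition for \eqref{eq:proper} is
\begin{equation}\label{eq:dd}
 d_1^2+d_2^2\ge\|\hat Y\|^2 .
\end{equation}
We keep $Z$ fixed and move the inputs within their plane. Negating $X_k$ negates $\beta_k$, so we can make $\beta_1,\beta_2\ge0$ without decreasing $d_1$ or $d_2$. Place $X_1$ at polar angle $0$ and $X_2$ at polar angle $\phi$. Then $H=X_1+\hat Z$ has a polar angle $\phi_0\in[0,\phi)$. As $X_2$ is rotated within $\phi_0\le\phi<\pi$,
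\begin{gather*}
 d_1=\|H\|\sin(\phi-\phi_0),\qquad d_2=\|H\|\sin\phi_0+\sqrt{p_2}\sin\phi,\\
 \langle X_2,\hat Y\rangle=p_2+\sqrt{p_2}\,\|H\|\cos(\phi-\phi_0).
\end{gather*}
There are three cases.
\begin{itemize}
\item If $\phi\le\pi/2$, raise $\phi$ to $\pi/2$. Neither $d_k$ decreases, and \eqref{eq:dd} then holds with equality.
\item If $\langle X_2,\hat Y\rangle<0$, lower $\phi$ until this inner product vanishes. Throughout, $\phi-\phi_0>\pi/2$, so neither $d_k$ decreases. At the end $d_1=\|\hat Y\|$. The case $\langle X_1,\hat Y\rangle<0$ is symmetric.
\item Otherwise, $\hat Y$ makes angles $\chi_1,\chi_2\le\pi/2$ with the inputs, and $\chi_1+\chi_2=\phi>\pi/2$. Then $\sin^2\chi_1+\sin^2\chi_2\ge1$, which is \eqref{eq:dd}.
\end{itemize}
This proves the claim.

\emph{Step 2: The corner points.} Under \eqref{eq:proper}, by symmetry and time-sharing, it is enough to achieve
\begin{equation}\label{eq:corner}
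 R_2=\frac12\log\frac v{v_1},\qquad R_1+R_2=\frac12\log\frac v{\nu_0}.
\end{equation}
As in \cite{oz84}, the encoders repeatedly send the receiver's estimation errors. Here Encoder~1 also adds a fresh symbol, which the helper correlates with the error of Encoder~2 so as to restore the correlation between the inputs.

Let $\varrho$ be the correlation coefficient of $X_1$ and $X_2$, and let $\varrho'$ be their correlation coefficient given $Y$. Define $\eta\in[0,1)$ by $1-\eta^2=\nu_0/\nu$. We have
\begin{equation}\label{eq:balance}
 I(X_1;X_2|Y)-I(X_1;X_2)=I(X_1;Y|X_2)-I(X_1;Y)=\frac12\log\frac{v_1v_2}{v\nu}.
\end{equation}
Thus \eqref{eq:proper} says that $1-\varrho^2\ge(1-\varrho'^2)(1-\eta^2)$, i.e., $\varrho^2\le\varrho'^2+\eta^2(1-\varrho'^2)$. Hence there is an angle $\xi$ with
\begin{equation}\label{eq:xi}
 \varrho=\varrho'\cos\xi+\eta\sqrt{1-\varrho'^2}\,\sin\xi .
\end{equation}
Let $\beta_1,\beta_2$ be the regression coefficients of $Z$ on $(X_1,X_2)$ for the present $\Sigma$. Start from a pair $(X_{1,1},X_{2,1})$ distributed as $(X_1,X_2)$. With fresh standard Gaussians $N_b,N_b'$, define for $b\ge1$
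\begin{align*}
 Z_b&=\beta_1X_{1,b}+\beta_2X_{2,b}+\sqrt\nu\,N_b, & Y_b&=X_{1,b}+X_{2,b}+Z_b,\\
 E_{k,b}&=\frac{X_{k,b}-\E[X_{k,b}|Y_b]}{\sqrt{\Var(X_k|Y)}}, &
 A_b&=\eta\,\frac{E_{2,b}-\varrho'E_{1,b}}{\sqrt{1-\varrho'^2}}+\sqrt{1-\eta^2}\,N_b',\\
 X_{1,b+1}&=\sqrt{p_1}\,(E_{1,b}\cos\xi+A_b\sin\xi), & X_{2,b+1}&=\sqrt{p_2}\,E_{2,b}.
\end{align*}
By induction, $(X_{1,b},X_{2,b},Z_b)$ has covariance $\Sigma$ and is independent of $Y^{b-1}$. Indeed, if this holds for $b$, then $(E_{1,b},E_{2,b},A_b)$ is independent of $Y^b$, the variable $A_b$ is standard Gaussian and independent of $E_{1,b}$, and \eqref{eq:xi} gives the next pair the correlation $\varrho$.

Apply Lemma~\ref{lem:code} with $W_1=(X_{1,1},A_1,\dots,A_{B-1})$ and $W_2=X_{2,1}$. Each $X_{k,b}$ is linear in $(W_k,Y^{b-1})$. In the list $X_{1,1},X_{2,1},Z_1,A_1,Z_2,\dots,Z_B$, the conditional variance given all predecessors is $\nu$ for each $Z_b$ and $1-\eta^2$ for each $A_b$. The joint covariance is thus nonsingular, and
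\[
 D=\frac12\log\frac1{1-\varrho^2}+\frac B2\log\frac{\sigma^2}{\nu}+\frac{B-1}2\log\frac\nu{\nu_0}=B\Rh+O(1).
\]
Given $Y^{b-1}$, the variables $W_2$ and $X_{2,b}$ determine each other. The rates \eqref{eq:lemrates} therefore satisfy
\[
 BR_2=I(W_2;Y^B)=\sum_bI(X_{2,b};Y_b|Y^{b-1})=\frac B2\log\frac v{v_1}.
\]
Since $h(W_1,W_2,Y^B)=h(W_1,W_2,Z^B)$ and the $Y_b$ are IID, they also satisfy
\[
 B(R_1+R_2)=D+h(Y^B)-\bar h(Z^B)=D+\frac B2\log\frac v{\sigma^2}.
\]
Letting $B\to\infty$ gives \eqref{eq:corner}.

\subsection{A Scheme for a Message-Oblivious Helper}

We use the construction of \cite[Section~4]{lwy} once for each user. Let $\mathcal M_k=\{0,\dots,|\mathcal M_k|-1\}$ and $\Delta_k=\sqrt{\PP_k}/|\mathcal M_k|$. Add two initial channel uses. In the $k$-th of these only Encoder~$k$ transmits, and it sends $M_k\Delta_k$. Denote the noise and output of that use by $Z_{(k)}$ and $Y_{(k)}$, and put
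\[
 M_k'=\lfloor Z_{(k)}/\Delta_k\rfloor\bmod|\mathcal M_k| .
\]
The helper knows $M_1'$ and $M_2'$, and Encoder~$k$ learns $M_k'$ from the feedback. They can thus convey $(M_1',M_2')$ by the message-cognizant scheme. The decoder then recovers
\[
 M_k=\big(\lfloor Y_{(k)}/\Delta_k\rfloor-M_k'\big)\bmod|\mathcal M_k| .
\]
The new messages are independent of each other and of the later noise. The density of $Z_{(k)}$ modulo $\sqrt{\PP_k}$ is bounded, so $\Pr[M_k'=m]\le c/|\mathcal M_k|$ for a constant $c$ that does not depend on $n$. The error probability hence grows by a factor of at most $c^2$. The power constraints still hold, because the underlying scheme meets them with probability one.

\subsection{Feedback Increases the Sum Capacity}

Take the triple \eqref{eq:chain} with the split $\br^*$ that attains $C_{\mathrm{sum}}$, so that $C_{\mathrm{sum}}=\frac12\log(v/\nu_0)$. We can write $X_1=aS_1+N$, with $a>0$ and $N$ independent of $(S_1,X_2)$. As $r_2^*>0$,
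\[
 \Cov(X_1,X_2)=a\Cov(S_1,X_2)>0,\qquad\Cov(X_1,X_2|Y)=-a\Var(X_2|Y)<0 .
\]
By \eqref{eq:chaininfo}, $I(X_1;X_2)+I(X_1,X_2;Z)=\Rh$. Together with \eqref{eq:balance} this gives
\[
 \frac12\log\frac\nu{\nu_0}=I(X_1;X_2)>0,\qquad\frac12\log\frac{v_1v_2}{v\nu_0}=I(X_1;X_2|Y)>0 .
\]
A small increase of $\Cov(X_1,X_2)$ therefore preserves positive definiteness, the constraint $\nu\ge\nu_0$, and \eqref{eq:proper}, while it increases $v$. The achievable sum rate $\frac12\log(v/\nu_0)$ then exceeds $C_{\mathrm{sum}}$. This completes the proof of Theorem~\ref{thm:fb}.

\begin{thebibliography}{99}

\bibitem{lwy} A.~Lapidoth, L.~Wang, and Y.~Yan, ``Message-cognizant assistance and feedback for the Gaussian channel,'' 2023, arXiv:2310.15768.

\bibitem{blm} S.~I. Bross, A.~Lapidoth, and G.~Marti, ``Decoder-assisted communications over additive noise channels,'' \emph{IEEE Trans. Commun.}, vol.~68, no.~7, 2020.

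\bibitem{lm} A.~Lapidoth and G.~Marti, ``Encoder-assisted communications over additive noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~11, 2020.

\bibitem{km} A.~Khina and N.~Merhav, ``Modulation and estimation with a helper,'' 2023, arXiv:2309.04277.

\bibitem{lwy2} A.~Lapidoth, L.~Wang, and Y.~Yan, ``State-dependent channels with a message-cognizant helper,'' 2023, arXiv:2311.08220.

\bibitem{nel} P.~Noorzad, M.~Effros, and M.~Langberg, ``The unbounded benefit of encoder cooperation for the $k$-user MAC,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~5, 2018.

\bibitem{nel2} P.~Noorzad, M.~Effros, and M.~Langberg, ``The benefit of encoder cooperation in the presence of state information,'' 2017, arXiv:1707.05869.

\bibitem{klc} W.~Kang, N.~Liu, and W.~Chong, ``The Gaussian multiple access diamond channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, 2015.

\bibitem{sk} S.~Saeedi Bidokhti and G.~Kramer, ``Capacity bounds for diamond networks with an orthogonal broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, 2016.

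\bibitem{oz84} L.~H. Ozarow, ``The capacity of the white Gaussian multiple access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~4, 1984.

\bibitem{ac} E.~Aras and T.~A. Courtade, ``Entropy inequalities and Gaussian comparisons,'' 2022, arXiv:2206.14182.

\bibitem{oz80} L.~Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol.~59, no.~10, 1980.

\bibitem{wv} H.~Wang and P.~Viswanath, ``Vector Gaussian multiple description with individual and central receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~6, 2007.

\bibitem{chen} J.~Chen, ``Rate region of Gaussian multiple description coding with individual and central distortion constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~9, 2009.

\bibitem{tal} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, no.~3, 1996.

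\bibitem{rioul} O.~Rioul, ``Yet another proof of the entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~6, 2017.

\end{thebibliography}

\end{document}
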